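# A Schrödinger Formulation of the Feedback Particle Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controlled particle is exact if, given the observations, it has the posterior distribution at every time. Exactness does not determine the law of the particle's path. This paper finds how close that law can be to the law of the signal. The optimization is at the mean-field level and ranges over all exact processes, with no control structure assumed. The model is nonlinear, with Lipschitz coefficients and a prior with finite moments.

For additive nondegenerate noise and a $C^1$ drift, three optimal costs are evaluated in the limit of a fine time grid. The optimal transport cost and the normalized Schrödinger bridge cost both converge to the energy, possibly infinite, of the feedback particle filter gain. The normalized entropy of the unconditional path law has a different limit, in which a gain is free as long as it does not exceed the process noise. No Poincaré inequality or regularity of the posterior is assumed.

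The zero-cost case is characterized for any bounded Lipschitz noise coefficient. A causal exact filter whose path has precisely the law of the signal exists if and only if the posterior satisfies an isoperimetric inequality. Otherwise the entropy of every exact filter grows at least linearly with the number of grid points. The inequality is made explicit for linear Gaussian models and is verified for a class of nonlinear gradient signals in every dimension.

## I. Introduction

Consider a hidden diffusion $\{X_t\}$, an observation process $\{Z_t\}$ with filtration $\mathcal Z_t$, and the posterior $\pi_t=\mathsf P(X_t\in\cdot\mid\mathcal Z_t)$. The ensemble Kalman filter (EnKF) and the feedback particle filter (FPF) represent $\pi_t$ by unweighted particles that are steered by the data. In the mean-field limit one particle $\bar X_t$ remains, and the filter is *exact* if the conditional law of $\bar X_t$ is $\pi_t$.

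Taghvaei and Mehta [1] pointed out that this condition constrains one time instant at a time, so that there are infinitely many exact filters. For the linear Gaussian model they selected one by composing optimal transport maps between successive posteriors. They asked whether a Schrödinger bridge formulation would lead instead to stochastic forms of the FPF [1, Sec. VI].

Schrödinger's criterion is to stay as close as possible, in relative entropy, to the uncontrolled dynamics. In filtering it raises a basic question:

*How far must an exact particle depart from the signal model, and can it avoid departing at all?*

If it can, every particle is statistically an ordinary run of the model. It has no weight, it is never resampled, and no correction can be detected in its path. The data enter only through the choice of the noise that drives it. Such a filter is called *faithful* here.

### A. Contributions of this paper

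Throughout, the coefficients are Lipschitz, the noise coefficient is bounded, and the prior has finite moments of all orders.

1. **Optimal costs.** For additive nondegenerate noise and a $C^1$ drift, the transport problem and two Schrödinger problems are solved to leading order in the time step, over all exact processes (Thm. 1). Each value is given by a convex problem over the solutions of the FPF gain equation.

2. **Selection of the gain.** In the same setting, if a gain of finite energy exists, optimal transport selects the FPF gain with no independent noise. Schrödinger bridges select the same gain with the full process noise (Cor. 1). This answers the question in [1] to leading order.

3. **Faithful FPF.** A faithful filter exists if and only if the posterior satisfies an isoperimetric inequality (Thm. 2). The noise may be degenerate and state dependent. When the inequality holds, a causal faithful filter is given by a feedback law.

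4. **Examples.** The linear Gaussian case is solved explicitly (Prop. 1). Faithful filters are shown to exist for linearly observed gradient signals under convexity conditions (Prop. 2). They do not exist if the model amplifies the analysis error of some bounded observable (Cor. 2).

All results concern the mean-field process. No finite-$N$ error bound is claimed.

### B. Literature survey

The gain equation appears in the FPF of Yang, Mehta and Meyn [2] and in the representation of Crisan and Xiong [3]. Its rigorous treatment in [4], [5] relies on a Poincaré inequality for the posterior. The non-uniqueness is described as a gauge freedom in [6]. For nonlinear models, the gain has been obtained from optimal transport in [7], [8], by formal expansion within a prescribed form of the control. Schrödinger bridges were proposed for data assimilation by Reich [9]. Thm. 1 differs from these works in allowing arbitrary exact processes and in assuming nothing about the posterior.

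The closest precedent for Thm. 2 is the perceptual Kalman filter of Freirich, Michaeli and Meir [10]. For discrete-time linear Gaussian models, they minimize the mean squared error over causal linear estimators that have the law of the signal. Their filters split the process noise into an innovation term and an independent remainder, and the same device is used here. They do not impose exactness or treat nonlinear models. Causal transport in continuous time is studied in [11], [12].

Several tools are borrowed. The normalized entropy on a fine grid is Gantert's specific relative entropy [13], and a related limit for semimartingale transport appears in [14]. The link between $W_2$ and a negative Sobolev norm is classical; see [15]. The duality between bounded flows and isoperimetry is Strang's continuous max-flow min-cut theorem [16]. Processes are constructed with the superposition principles of [17], [18]. The log-concavity argument for Prop. 2 follows Brascamp and Lieb [19]; see also [5].

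### C. Paper outline

Sec. II states the optimization problems and Sec. III gives their values. The faithful FPF is the subject of Sec. IV, and examples follow in Sec. V. All proofs are in the appendices.

**Notation:** $|\cdot|$ is the Euclidean or Frobenius norm, with inner product $\langle\cdot,\cdot\rangle$. The operator and nuclear norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. The positive part of a symmetric matrix is $M_+$. For $f:\mathbb R^d\to\mathbb R^m$, the columns of $\nabla f\in\mathbb R^{d\times m}$ are the $\nabla f_j$. Relative entropy is $\mathsf D(\cdot\|\cdot)$, the quadratic Wasserstein distance is $W_2$, and $\gamma_s=\mathcal N(0,s\,\mathrm{Id})$.

## II. The Path Law Issue

### A. Preliminaries

On $[0,T]$ the model is
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dB_t,\qquad dZ_t=h(X_t)\,dt+dW_t,\qquad Z_0=0. \tag{1}$$
Here $X_t\in\mathbb R^d$ and $Z_t\in\mathbb R^m$. The standard Wiener processes $B\in\mathbb R^q$, $W\in\mathbb R^m$ and the initial state $X_0$ are independent.

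**Assumption (I):** The functions $b,\sigma,h$ are globally Lipschitz, $\sigma$ is bounded, and $X_0$ has finite moments of all orders.

**Assumption (II):** $\sigma=\mathrm{Id}$ and $b$ is continuously differentiable.

Assumption (I) is always in force. Assumption (II) is used only where stated. A constant invertible $\sigma$ reduces to $\sigma=\mathrm{Id}$ by a linear change of coordinates, with distances measured in the new coordinates.

Let $\mathcal L$ and $P_t$ be the generator and semigroup of $X$, and let $\hat h_t=\pi_t(h)$. The innovation $I_t=Z_t-\int_0^t\hat h_s\,ds$ is a $\mathcal Z_t$-Wiener process. The posterior is weakly continuous and satisfies [20]
$$d\pi_t(\psi)=\pi_t(\mathcal L\psi)\,dt+\pi_t\big(\psi\,(h-\hat h_t)\big)\cdot dI_t,\qquad \psi\in C_c^\infty. \tag{2}$$

### B. Exact filters and gains

**Definition 1.** A process $\bar X$, defined on an extension of the probability space, is

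- *exact* if $\mathrm{Law}(\bar X_t\mid\mathcal Z_T)=\pi_t$ for every $t$;
- *causal* if $(\bar X_s)_{s\le t}$ is conditionally independent of $\mathcal Z_T$ given $\mathcal Z_t$, for every $t$;
- *faithful* if it is exact and its path has the same law as the path of $X$.

For a causal process, exactness is the usual condition $\mathrm{Law}(\bar X_t\mid\mathcal Z_t)=\pi_t$.

A *field* is a function of $(t,\omega,x)$ that is measurable for the product of the $\mathcal Z$-predictable and Borel $\sigma$-algebras. Let $\mathfrak m=\mathsf P(d\omega)\,dt\,\pi_t(dx)$, and let $\|\cdot\|_{\mathfrak m}$ be the $L^2(\mathfrak m)$ norm. A field is *simple* if it is a finite sum of terms $1_{(a,a']}(t)1_E(\omega)g(x)$ with $E\in\mathcal Z_a$ and $g\in C_c^\infty$. Simple fields are dense in $L^2(\mathfrak m)$.

**Definition 2.** A *gain* is a field $\Gamma\in L^2(\mathfrak m;\mathbb R^{q\times m})$ such that, for almost every $(t,\omega)$,
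$$\pi_t\big(f\cdot(h-\hat h_t)\big)=\pi_t\big(\langle\sigma^\top\nabla f,\Gamma_t\rangle\big)\qquad\forall f\in C_c^\infty(\mathbb R^d;\mathbb R^m). \tag{3}$$

With $\mathsf K=\sigma\Gamma$, this is the weak form of the FPF equation $-\nabla\cdot(\pi_t\mathsf K_t)=(h-\hat h_t)^\top\pi_t$. Thus $\Gamma$ is the feedback gain measured in units of the process noise.

Suppose $\sigma=\mathrm{Id}$ and a gain exists. The gains then form a translate of the orthogonal complement of $\{\nabla f:f\text{ simple}\}$. The gain $\Gamma^\circ$ of least norm therefore lies in the closure of these gradients. It is the usual gradient gain of the FPF.

### C. Three optimization problems

Let $\Delta=T/n$, $t_k=k\Delta$ and $\delta I_k=I_{t_{k+1}}-I_{t_k}$. An *exact chain* is an exact process $\bar X=(\bar X_0,\dots,\bar X_n)$ on this grid. Write $\delta\bar X_k=\bar X_{k+1}-\bar X_k$, and let $\mathsf P^{(n)}$ be the law of $(X_{t_0},\dots,X_{t_n})$. The three costs are
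$$\begin{aligned}
c^{\rm tr}(\bar X)&=\tfrac12\sum_k\mathsf E|\delta\bar X_k|^2,\\
c^{\rm con}(\bar X)&=\Delta\;\mathsf E\,\mathsf D\big(\mathrm{Law}(\bar X\mid\mathcal Z_T)\,\big\|\,\mathsf P^{(n)}\big),\\
c^{\rm unc}(\bar X)&=\Delta\;\mathsf D\big(\mathrm{Law}(\bar X)\,\big\|\,\mathsf P^{(n)}\big).
\end{aligned}$$
Their infima over all exact chains are $V_n^{\rm tr}$, $V_n^{\rm con}$ and $V_n^{\rm unc}$.

The first problem is solved by composing optimal couplings, which is the time-stepping procedure of [1].

For the second, the chain rule and convexity bound the entropy below by
$$\sum_k\mathsf D\big(\mathrm{Law}(\bar X_k,\bar X_{k+1}\mid\mathcal Z_T)\,\big\|\,\pi_{t_k}\otimes P_\Delta\big),$$
with equality for conditionally Markov chains. It is therefore solved by composing Schrödinger bridges between successive posteriors.

The third problem measures the departure from the model as seen by someone who has the particle's path but not the data. It does not separate over observation paths.

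## III. Optimal Costs of Exact Filtering

For a matrix $\Gamma$ with singular values $s_j$, define the convex function
$$\Phi(\Gamma)=\sum_{j:\,s_j>1}\Big(\frac{s_j^2-1}{2}-\log s_j\Big). \tag{4}$$
It vanishes exactly when $\|\Gamma\|_{\rm op}\le1$. With infima taken over all gains, and $\inf\emptyset=\infty$, set
$$J_0=\inf\tfrac12\|\Gamma\|_{\mathfrak m}^2,\qquad J=\inf\int\Phi(\Gamma)\,d\mathfrak m .$$

The first main result follows. The lower bounds are proved in Appendix A and the upper bounds in Appendix B.

**Theorem 1 (Optimal costs).** *Under Assumptions (I) and (II), the following limits hold in $[0,\infty]$:*
$$\lim_{n\to\infty}V_n^{\rm tr}=\lim_{n\to\infty}V_n^{\rm con}=J_0,\qquad \lim_{n\to\infty}V_n^{\rm unc}=J .$$
*The limits are unchanged if only causal chains are allowed.*

The first two problems also determine the increments of their minimizers. The proof is in Appendix C.

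**Corollary 1 (Selection of the gain).** *Suppose Assumptions (I) and (II) hold and $J_0<\infty$. Consider exact chains with $n\to\infty$, and let $f$ be a simple $\mathbb R^m$-valued field.*

*(i) If $c^{\rm tr}(\bar X)\to J_0$, then*
$$\sum_k\mathsf E\big|\delta\bar X_k-\nabla f_{t_k}(\bar X_k)\,\delta I_k\big|^2\to\|\Gamma^\circ-\nabla f\|_{\mathfrak m}^2 .$$

*(ii) If $c^{\rm con}(\bar X)\to J_0$, and $Q_k$ is the law of $\delta\bar X_k$ given $(\bar X_0,\dots,\bar X_k)$ and $\mathcal Z_T$, then*
$$\limsup_{n\to\infty}\ \Delta\sum_k\mathsf E\,\mathsf D\Big(Q_k\,\Big\|\,\mathcal N\big(\nabla f_{t_k}(\bar X_k)\,\delta I_k,\ \Delta\,\mathrm{Id}\big)\Big)\le\tfrac12\|\Gamma^\circ-\nabla f\|_{\mathfrak m}^2 .$$

**Remark 1.**

1. The right-hand sides can be made arbitrarily small by the choice of $f$. In this sense optimal transport gives $\delta\bar X\approx\Gamma^\circ\delta I$, and Schrödinger bridges give $\delta\bar X\approx\Gamma^\circ\delta I+\delta\bar B$ with $\bar B$ an independent Wiener process. These are the martingale parts of the deterministic and the stochastic FPF. The drift is of lower order and is not identified by the corollary.

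2. The gain equation cannot be avoided by a different design. If it has no solution in $L^2(\mathfrak m)$, then $\sum_k\mathsf E|\delta\bar X_k|^2\to\infty$ for every exact filter. In that case no exact filter is an Itô process with square-integrable coefficients.

## IV. Faithful FPF

The cost $\Phi$ vanishes on a whole ball of gains, so $J$ can be zero even when the observations are informative. The second main result characterizes this case. Its proof is in Appendix D.

**Theorem 2 (Existence of a faithful filter).** *Under Assumption (I), the following are equivalent:*

*(a) $\liminf_{n\to\infty}V_n^{\rm unc}=0$.*

*(b) For almost every $(t,\omega)$,*
$$\pi_t\big(f\cdot(h-\hat h_t)\big)\le\pi_t\big(\|\sigma^\top\nabla f\|_*\big)\qquad\forall f\in C_c^\infty(\mathbb R^d;\mathbb R^m). \tag{5}$$

*(c) There is a gain with $\|\Gamma\|_{\rm op}\le1$.*

*(d) There is a causal faithful filter.*

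*For any gain as in (c), with $\mathsf K=\sigma\Gamma$, the equation*
$$d\bar X_t=b(\bar X_t)\,dt+\mathsf K_t(\bar X_t)\,(dZ_t-\hat h_t\,dt)+\big(\sigma\sigma^\top-\mathsf K_t\mathsf K_t^\top\big)^{1/2}(\bar X_t)\,d\bar B_t \tag{6}$$
*has a weak solution that is causal and faithful. Here $\bar B$ is a Wiener process independent of $Z$.*

Equation (6) is referred to as the *faithful FPF*. It differs from the FPF of [2] in two ways:

1. The feedback replaces part of the process noise instead of being added to it.
2. The drift is that of the model, and the feedback acts on the common innovation. There is no term in $h(\bar X_t)$ and no Wong–Zakai correction, so the gain is never differentiated.

The gains in (c) form a closed convex set. Its element of least norm gives a uniquely defined control law. Uniqueness of solutions of (6) is not claimed.

**Remark 2 (Dichotomy).** Either some causal exact filter has the law of the signal, or there is $c>0$ such that every exact chain satisfies $\mathsf D(\mathrm{Law}(\bar X)\|\mathsf P^{(n)})\ge cn$ for all large $n$. The second alternative covers chains that jump, have memory, or use future observations.

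**Remark 3 (Isoperimetry).** Let $m=1$ and $\sigma=\mathrm{Id}$, and suppose $\pi_t$ has a continuous density $p_t$. By the coarea formula, (5) says that
$$\Big|\int_E(h-\hat h_t)\,p_t\,dx\Big|\le\int_{\partial E}p_t\,dS$$
for every bounded smooth set $E$. The left side is the volatility of the posterior probability of $E$. The right side is the largest volatility that the process noise can produce by moving particles across $\partial E$.

Inequality (5) is restrictive, since it must hold for almost every observation path. The following necessary condition, also proved in Appendix D, relates it to predictability.

**Corollary 2 (Error growth).** *Suppose the conditions of Thm. 2 hold. Then, for every bounded measurable $g$ and every $t'\le T$, the function*
$$t\mapsto\mathsf E\,\mathrm{Var}\big(P_{t'-t}\,g(X_t)\mid\mathcal Z_t\big)$$
*is nondecreasing on $[0,t']$.*

This quantity is the part of the error in forecasting $g(X_{t'})$ that is due to not knowing $X_t$. At $t=t'$ it is the analysis error. If it ever increases with the lead time $t'-t$, the second alternative of Remark 2 holds.

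## V. Examples

The proofs for this section are in Appendix E.

### A. The linear Gaussian case

Let $b(x)=Ax$ and $h(x)=Hx$, with $\sigma$ constant and $X_0$ Gaussian. Then $\pi_t=\mathcal N(m_t,\Sigma_t)$. Let $\mathsf K_t=\Sigma_tH^\top$ be the Kalman gain.

**Proposition 1.** *(i) A faithful filter exists if and only if $\mathsf K_t\mathsf K_t^\top\preceq\sigma\sigma^\top$ for all $t\in[0,T]$. In that case (6) with the Kalman gain is faithful.*

*(ii) Suppose $\sigma=\mathrm{Id}$ and $\Sigma_0\succ0$. Then $J=\int_0^T\Phi(\mathsf K_t)\,dt$. The filter*
$$\begin{aligned}d\bar X_t={}&A\bar X_t\,dt+\mathsf K_t\,dI_t+(\mathrm{Id}-\mathsf K_t\mathsf K_t^\top)_+^{1/2}\,d\bar B_t\\&-\tfrac12(\mathsf K_t\mathsf K_t^\top-\mathrm{Id})_+\,\Sigma_t^{-1}(\bar X_t-m_t)\,dt,\end{aligned}\tag{7}$$
*started from an independent sample of the prior, is exact, and its cost $c^{\rm unc}$ tends to $J$.*

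The filter (7) is stochastic in the directions where the process noise exceeds the gain, and deterministic in the others. In the parametrization of [1, Sec. II-B], the faithful filter is the choice $G_t=A$. Its discrete-time analogue belongs to the family considered in [10].

In steady state the condition in (i) reads $A\Sigma+\Sigma A^\top\preceq0$. For a scalar model with $\Sigma>0$ it holds exactly when $A\le0$, whatever the signal-to-noise ratio.

### B. Nonlinear gradient signals

Let $\sigma=\mathrm{Id}$, $b=-\nabla U$ and $h(x)=Hx$, where $H\ne0$ and $U\in C^2$ has a bounded Hessian. Put $\mathcal V=\frac12\big(|\nabla U|^2-\mathrm{Tr}\,\nabla^2U\big)$.

**Proposition 2.** *Suppose there are $\alpha\in\mathbb R$ and $\beta>0$ such that*
$$\nabla^2U\succeq\alpha\,\mathrm{Id},\qquad \mathcal V+\tfrac12|Hx|^2-\tfrac12\beta^2|x|^2\ \text{ is convex},\qquad\alpha+\beta\ge\|H\|_{\rm op}.$$
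*Suppose the prior is a point mass, or has a density $e^{-U-\psi}$ with $\psi-\frac\beta2|x|^2$ finite and convex. Then a causal faithful filter exists for every $T$.*

For example, let $U$ be a quadratic plus a smooth compactly supported function, with $\alpha>0$. Then $\nabla^2\mathcal V\succeq-c\,\mathrm{Id}$ for some $c\ge0$. Take a known initial state and $H=r\,\mathrm{Id}$. The hypotheses hold with $\beta=\sqrt{r^2-c}$ whenever $r^2>c$ and $2\alpha r\ge\alpha^2+c$. Faithful filtering is therefore compatible with arbitrarily accurate observations.

## VI. Conclusions & Directions for Future Work

The Schrödinger criterion has two readings in filtering. Applied for each observation path, it selects the gain and the noise of the stochastic FPF. Applied to the unconditional path law, it charges only for the part of the gain that exceeds the process noise. When no such excess is needed, the posterior can be sampled in real time by trajectories of the model itself.

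Three questions remain open here:

1. Identify the drift selected by the first two problems, under the same weak assumptions.
2. Analyze a finite-$N$ version of (6). The constraint $\|\Gamma\|_{\rm op}\le1$ is convex and keeps the feedback gain bounded for every ensemble.
3. Extend Thm. 1 to state-dependent or degenerate noise. The two entropy lower bounds in Appendix A already hold in that generality.

## Appendix A: Proof of the Lower Bounds in Thm. 1

Only Assumption (I) is used here. In all appendices, constants $C$ do not depend on $n$ or $k$. Three facts are used repeatedly:

- The Donsker–Varadhan inequality states that $Q(\Psi)\le\mathsf D(Q\|P)+\log P(e^\Psi)$.
- Let $F_t(x)$ be a bounded field that is a continuous function of $x$ and of the value of a simple field. Then $\Delta\sum_k\mathsf E\,\pi_{t_k}(F_{t_k})\to\int F\,d\mathfrak m$, by weak continuity of $\pi$.
- For an exact chain, $\delta I_k$ is independent of $(\mathcal Z_{t_k},\bar X_k)$. This follows by conditioning on $\mathcal Z_T$, since $\pi_{t_k}$ is $\mathcal Z_{t_k}$-measurable.

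For a simple $\mathbb R^m$-valued field $f$, write
$$\ell(f)=\int f\cdot(h-\hat h)\,d\mathfrak m,\qquad G_k=\nabla f_{t_k}(\bar X_k),\qquad\xi_k=\frac{\delta\bar X_k}{\sqrt\Delta},\qquad\eta_k=\frac{\delta I_k}{\sqrt\Delta}.$$
For $L>0$, let $\xi^L=\xi\min(1,L/|\xi|)$.

**Lemma 1.** *For any sequence of exact chains with $n\to\infty$ and $c^{\rm tr}$ bounded,*
$$\Delta\sum_k\mathsf E[\xi_k\cdot G_k\eta_k]\to\ell(f).$$
*Replacing $\xi_k$ by $\xi_k^L$ changes the sum by at most $CL^{-1/2}$.*

*Proof.* By exactness, (2) and the Itô isometry,
$$\begin{aligned}\mathsf E\big[\delta I_k\cdot\big(f_{t_k}(\bar X_{k+1})-f_{t_k}(\bar X_k)\big)\big]&=\mathsf E\big[\delta I_k\cdot(\pi_{t_{k+1}}-\pi_{t_k})(f_{t_k})\big]\\&=\mathsf E\int_{t_k}^{t_{k+1}}\pi_s\big(f_{t_k}\cdot(h-\hat h_s)\big)\,ds+O(\Delta^{3/2}).\end{aligned}$$
The sum over $k$ tends to $\ell(f)$. Taylor's formula gives
$$\big|f_{t_k}(\bar X_{k+1})-f_{t_k}(\bar X_k)-G_k^\top\delta\bar X_k\big|\le C\min\big(|\delta\bar X_k|,|\delta\bar X_k|^2\big)\le C\Delta^{3/4}|\xi_k|^{3/2}.$$
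Draw $k$ uniformly at random. Then $\xi_k$ is bounded in $L^2$ and $\eta_k$ is standard Gaussian. By Hölder's inequality, the total Taylor error is at most $C\Delta^{1/4}\|\eta_k\|_{L^4}\|\xi_k\|_{L^2}^{3/2}$, which tends to zero. The truncation error is at most $C\|\eta_k\|_{L^4}\|\xi_k\|_{L^2}\mathsf P(|\xi_k|>L)^{1/4}\le CL^{-1/2}$. ∎

Write the singular values of $M\in\mathbb R^{q\times m}$ as $s_j-1/s_j$ with $s_j\ge1$, for $j=1,\dots,m$. By von Neumann's trace inequality and a scalar maximization, the convex conjugate of $\Phi$ is
$$\Phi^*(M)=\sum_j\Big(\frac{s_j^2-1}2+\log s_j\Big). \tag{8}$$
Since $\Phi$ vanishes on contractions, $\Phi^*(M)\ge\|M\|_*$.

**Lemma 2.** *Let $F=\frac12|\cdot|^2$ or $F=\Phi$, and let $c<\infty$. Suppose that*
$$\ell(f)\le c+\int F^*(\sigma^\top\nabla f)\,d\mathfrak m\qquad\text{for all simple }f. \tag{9}$$
*Then there is a gain with $\int F(\Gamma)\,d\mathfrak m\le c$.*

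*Proof.* If $\sigma^\top\nabla f=0$ in $L^2(\mathfrak m)$, then scaling $f$ in (9) gives $\ell(f)=0$. So $\ell$ is a linear functional of $\sigma^\top\nabla f$. It is dominated by the convex function $M\mapsto c+\int F^*(M)\,d\mathfrak m$, which is bounded on bounded subsets of $L^2(\mathfrak m)$.

By the Hahn–Banach and Riesz theorems, there is $\Gamma\in L^2(\mathfrak m)$ with
$$\ell(f)=\int\langle\sigma^\top\nabla f,\Gamma\rangle\,d\mathfrak m,\qquad\int\big(\langle M,\Gamma\rangle-F^*(M)\big)\,d\mathfrak m\le c\quad\forall M\in L^2(\mathfrak m).$$
The first identity gives (3), by using a countable family of test functions that is dense in $C_c^1$. The choice $M=\nabla F(\Gamma)$, for which $|M|\le|\Gamma|$, gives $\int F(\Gamma)\,d\mathfrak m\le c$. ∎

Now fix one of the three problems and suppose that $c=\liminf V_n$ is finite. Choose exact chains along a subsequence whose costs tend to $c$. By Lemma 2, it suffices to prove (9), with $F=\Phi$ for the unconditional problem and $F=\frac12|\cdot|^2$ for the other two.

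**1) Transport cost, with $\sigma=\mathrm{Id}$.** Insert $\xi\cdot G\eta\le\frac12|\xi|^2+\frac12|G\eta|^2$ into Lemma 1, and use $\mathsf E|G_k\eta_k|^2=\mathsf E|G_k|^2$. This gives (9).

**2) Preparation for the entropy costs.** Let $\mathsf E_x$ refer to the signal started at $x$, and let $\xi=(X_\Delta-x)/\sqrt\Delta$. Grönwall's inequality gives
$$|X_\Delta-x|\le C\Big(\Delta|b(x)|+\sup_{s\le\Delta}\Big|\int_0^s\sigma(X)\,dB\Big|\Big).$$
Since $\sigma$ is bounded, there is $c_1>0$ such that $\mathsf E_xe^{c_1|\xi|^2}\le e^{C(1+|x|^2)}$.

Apply the Donsker–Varadhan inequality to $\sum_k\big(c_1|\xi_k|^2-C(1+|\bar X_k|^2)\big)$. As $\bar X_k$ has the law of $X_{t_k}$, this yields $c^{\rm tr}\le C(1+c^{\rm unc})$. By convexity, $c^{\rm unc}\le c^{\rm con}$. So Lemma 1 applies to both entropy problems.

Also, with $\zeta=B_\Delta/\sqrt\Delta$,
$$\mathsf E_x|\xi-\sigma(x)\zeta|^2\to0\quad\text{uniformly for $x$ in compact sets.} \tag{10}$$

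**3) Conditional entropy.** Let $\lambda(x,v)=\log\mathsf E_xe^{v\cdot\xi^L}$. For a fixed observation path, the exponential of
$$\sum_k\big(\xi_k^L\cdot G_k\eta_k-\lambda(\bar X_k,G_k\eta_k)\big)$$
has mean one when the chain is given the law $\mathsf P^{(n)}$. Hence
$$\Delta\sum_k\mathsf E[\xi_k^L\cdot G_k\eta_k]\le c^{\rm con}+\Delta\sum_k\mathsf E\,\lambda(\bar X_k,G_k\eta_k).$$
By symmetry of $\zeta$,
$$\mathsf Ee^{v\cdot(\sigma\zeta)^L}=\mathsf E\cosh\big(v\cdot(\sigma\zeta)^L\big)\le\mathsf E\cosh(v\cdot\sigma\zeta)=e^{|\sigma^\top v|^2/2}.$$
By (10), $\lambda(x,v)\le\frac12|\sigma(x)^\top v|^2+o(1)$, uniformly on compact sets of $(x,v)$. Moreover $|\lambda(x,v)|\le L|v|$, and $G_k=0$ when $\bar X_k$ lies outside a fixed compact set. Therefore, uniformly in $k$,
$$\mathsf E\,\lambda(\bar X_k,G_k\eta_k)\le\tfrac12\mathsf E|\sigma(\bar X_k)^\top G_k|^2+o(1).$$
Letting $n\to\infty$ and then $L\to\infty$ gives (9).

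**4) Unconditional entropy.** The field $f$ depends on $\omega$ only through a random variable $\Theta$ with a fixed finite number $N_f$ of values.

Fix $\varepsilon>0$. For $M$ as in (8), let $R(M)$ be the $m\times m$ matrix with the eigenvectors of $M^\top M$ and the eigenvalues $s_j^2-1+\varepsilon$. It is continuous in $M$. Since $1-(s_j-1/s_j)^2/(s_j^2-1+\varepsilon)\ge s_j^{-2}$, we have $MR^{-1}M^\top\prec\mathrm{Id}$ and
$$\tfrac12\mathrm{Tr}\,R-\tfrac12\log\det\big(\mathrm{Id}-MR^{-1}M^\top\big)\le\Phi^*(M)+\tfrac12m\varepsilon. \tag{11}$$

With $G=\nabla f_{t_k}(x)$, $M=\sigma(x)^\top G$ and $R=R(M)$, define
$$q_k(x,\xi)=\tfrac12\,\xi^L\cdot GR^{-1}G^\top\xi^L,\qquad\lambda_k(x)=\log\mathsf E_xe^{q_k(x,\xi)}.$$
These functions depend on $\omega$ only through $\Theta$. Young's inequality and the independence of $\eta_k$ give
$$\mathsf E[\xi_k^L\cdot G_k\eta_k]\le\tfrac12\mathsf E\,\mathrm{Tr}\,R\big(\sigma(\bar X_k)^\top G_k\big)+\mathsf E\,q_k(\bar X_k,\xi_k).$$
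Apply the Donsker–Varadhan inequality conditionally on $\Theta$:
$$\begin{aligned}\sum_k\mathsf E\big[q_k(\bar X_k,\xi_k)-\lambda_k(\bar X_k)\big]&\le\mathsf E\,\mathsf D\big(\mathrm{Law}(\bar X\mid\Theta)\,\|\,\mathsf P^{(n)}\big)\\&\le\mathsf D\big(\mathrm{Law}(\bar X)\,\|\,\mathsf P^{(n)}\big)+\log N_f.\end{aligned}$$
The last step holds because the two entropies differ by the mutual information of $\bar X$ and $\Theta$.

The functions $q_k$ are uniformly bounded and uniformly Lipschitz in $\xi$, and they vanish for $x$ outside a compact set. Truncation only decreases the quadratic form. So (10) gives, uniformly in $k$, $x$ and $\Theta$,
$$\lambda_k(x)\le-\tfrac12\log\det\big(\mathrm{Id}-MR^{-1}M^\top\big)+o(1).$$
Combining these bounds with (11) and Lemma 1,
$$\ell(f)\le c+\int\Phi^*(\sigma^\top\nabla f)\,d\mathfrak m+\tfrac12m\varepsilon T+CL^{-1/2}.$$
Let $L\to\infty$ and $\varepsilon\to0$ to obtain (9). ∎

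## Appendix B: Proof of the Upper Bounds in Thm. 1

Assumptions (I) and (II) hold here. If no gain exists there is nothing to prove, so fix a gain $\Gamma$ and a simple $\mathbb R^{d\times m}$-valued field $\Gamma'$.

For families of random measures indexed by $0\le k<n$, define
$$d_n(\alpha_k,\alpha'_k)^2=\sum_k\mathsf E\,W_2^2(\alpha_k,\alpha'_k).$$
This distance satisfies the triangle inequality. Write $\alpha_k\approx\alpha_k'$ if it tends to zero.

For $a\le s\le s'$, the following bounds hold:
$$\begin{aligned}\mathsf E\,\mathsf D\big(\mathrm{Law}(X_s\mid X_a,\mathcal Z_{s'})\,\big\|\,\mathcal N(X_a,(s-a)\mathrm{Id})\big)&\le C(s'-a),\\ \mathsf E\,\mathsf D\big(\mathrm{Law}(X_s\mid\mathcal Z_{s'})\,\big\|\,\pi_a*\gamma_{s-a}\big)&\le C(s'-a).\end{aligned}\tag{12}$$
To see this, compare the law of $(X,Z)$ on $[0,s']$ with the law obtained by setting $b=0$ and $h=0$ after time $a$. By Girsanov's theorem the relative entropy is at most $\frac12\mathsf E\int_a^{s'}(|b|^2+|h|^2)(X_r)\,dr$. Both left-hand sides of (12) are conditional relative entropies between these two laws.

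The first lemma shows that independent noise has a negligible effect on the marginals.

**Lemma 3.** *Let $\alpha_k=\mathrm{Law}(X_{s_k}\mid\mathcal Z_{s_k'})$, where $t_k\le s_k\le s_k'\le t_{k+1}$. Let $S_k$ be a $\mathcal Z_T$-measurable choice from a fixed finite set of bounded, uniformly continuous, uniformly positive definite matrix functions. Let $\alpha_k^S$ be the law of $x+\sqrt\Delta\,S_k(x)\zeta$, with $x\sim\alpha_k$ and $\zeta$ an independent standard Gaussian. Then $\alpha_k^S\approx\alpha_k$.*

*Proof.* Fix $S$ and a probability measure $\alpha$. Let $\Pi$ be the law of $(x,y)$, where $x\sim\alpha$ and $y=x+\sqrt\Delta\,S(x)\zeta$. Let $\Pi^\top$ be the law of $(y,x)$, and let $r(\alpha)$ be the mass of $\Pi-\Pi\wedge\Pi^\top$.

As in the Metropolis algorithm, $\Pi\wedge\Pi^\top$ is symmetric. Its two marginals agree, so this mass need not be moved. By the Cauchy–Schwarz inequality,
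$$W_2^2(\alpha,\alpha^S)\le\int|x-y|^2\,d(\Pi-\Pi\wedge\Pi^\top)\le C\Delta\,r(\alpha)^{1/2}.$$
The functional $r$ is convex and is 2-Lipschitz in total variation.

Fix $\rho>0$ and take $\alpha=\mathcal N(z,\rho\,\mathrm{Id})$. Let $g_S$ be the density of $\mathcal N(0,S^2)$. In the coordinates $x$ and $\xi=(y-x)/\sqrt\Delta$, the densities of $\Pi$ and $\Pi^\top$ are
$$\gamma_\rho(x-z)\,g_{S(x)}(\xi)\qquad\text{and}\qquad\gamma_\rho(x+\sqrt\Delta\,\xi-z)\,g_{S(x+\sqrt\Delta\xi)}(\xi).$$
By uniform continuity of $S$, their $L^1$ distance tends to zero as $\Delta\to0$, uniformly in $z$.

Now let $t_k\ge\rho\ge\Delta$ and apply (12) with $a=t_k-\rho$. By Pinsker's inequality, $\alpha_k$ is within $C\sqrt\rho$ in mean total variation of a mixture of the measures $\mathcal N(z,\rho\,\mathrm{Id})$. So $\mathsf E\,r(\alpha_k)\le C\sqrt\rho+o(1)$, uniformly over these $k$. Using $r\le1$ for the other $k$,
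$$\limsup_n d_n(\alpha_k,\alpha_k^S)^2\le C(\rho^{1/4}+\rho).$$
Let $\rho\to0$. ∎

Fix $\varepsilon\in(0,\frac12)$, and let $s_k=t_{k+1}-\varepsilon\Delta$. Define
$$\mu_k=\mathrm{Law}(X_{t_{k+1}}\mid\mathcal Z_{t_k}),\qquad\tilde\pi_k=\mathrm{Law}(X_{s_k}\mid\mathcal Z_{t_{k+1}}),$$
$$\kappa_k(z)=\mathrm{Law}(X_{t_{k+1}}\mid X_{s_k}=z,\ \mathcal Z_{t_{k+1}}).$$
Then
$$\pi_{t_k}\approx\pi_{t_k}*\gamma_\Delta\approx\mu_k,\qquad\tilde\pi_k\approx\tilde\pi_k*\gamma_{\varepsilon\Delta}\approx\pi_{t_{k+1}}. \tag{13}$$
In each group the first relation is Lemma 3, and the second has a mean squared cost $O(\Delta^2)$ per step. For $\mu_k$, this follows by using the same Wiener increment. For $\pi_{t_{k+1}}=\int\kappa_k(z)\,\tilde\pi_k(dz)$, it follows from (12) and Talagrand's inequality [21], which states that $W_2^2(Q,\mathcal N(z,s\,\mathrm{Id}))\le2s\,\mathsf D(Q\|\mathcal N(z,s\,\mathrm{Id}))$.

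The next lemma is the key step. It converts the Bayes update into a displacement, using only the square integrability of $\Gamma$.

**Lemma 4.** *Let $u_k(x)=\Gamma'_{t_k}(x)\,\delta I_k\,1\{|\delta I_k|\le\Delta^{1/4}\}$. There is a numerical constant $C_0$ such that*
$$\limsup_{n\to\infty}\ d_n\big((\mathrm{id}+u_k)_\#\mu_k,\ \pi_{t_{k+1}}\big)\le C_0\|\Gamma-\Gamma'\|_{\mathfrak m}.$$

*Proof.* Write $[t,t']=[t_k,t_{k+1}]$ and $u=u_k$. Take $\Delta$ so small that $u$ is 1-Lipschitz and $e^{\Delta^{1/4}}\le2$.

**1) Weights.** Using auxiliary randomness independent of $(X,Z)$, draw $\tilde X_t$ from $\pi_t$ and continue it on $[t,t']$ with the signal dynamics. Let $Y=\tilde X_{t'}$. Write $\tilde{\mathsf E}$ for integration over the auxiliary randomness and $\mathsf E$ for the total expectation. Add the auxiliary variables to the filtration at time $t$; then $I$ remains a Wiener process.

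With $g_s=h(\tilde X_s)-\hat h_s$, let
$$w_s=\exp\Big(\int_t^sg_r\cdot dI_r-\tfrac12\int_t^s|g_r|^2dr\Big).$$
By the Kallianpur–Striebel formula [20], $\tilde{\mathsf E}[w_sF(\tilde X)]=\mathsf E[F(X_{[t,t']})\mid\mathcal Z_s]$ for bounded path functionals $F$. In particular $\tilde{\mathsf E}w_s=1$, so $w$ is a martingale. Let $\mathsf Q=w_{t'}\mathsf P$. Under $\mathsf Q$, the pair $(\tilde X,Z_{[0,t']})$ has the law of $(X_{[t,t']},Z_{[0,t']})$.

Put $w^*=\sup_sw_s$, $l=\sup_s|\log w_s|$ and $\mathcal B=\{l\ge\Delta^{1/4}\}$. The moments of $g_s$ are bounded under both $\mathsf P$ and $\mathsf Q$. So the Burkholder–Davis–Gundy (BDG) inequality gives $\|l\|_{L^p}\le C_p\sqrt\Delta$ under both measures. Doob's inequality gives $\mathsf P(w^*\ge a)\le\mathsf Q(w^*\ge a)/a$. Integrating over $a\ge2$,
$$\mathsf E[w^*1_{\mathcal B}]\le2\,\mathsf P(\mathcal B)+\mathsf E_{\mathsf Q}\big[l\,1\{l\ge\log2\}\big]\le C\Delta^{10}. \tag{14}$$

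**2) A flux identity.** Let $\Lambda_s$ be the Jacobian of the signal flow from time $s$ to time $t'$ along $\tilde X$. Then $\|\Lambda_s-\mathrm{Id}\|_{\rm op}\le C\Delta$. Define
$$\Xi_s=\int_t^sw_r\Lambda_r\Gamma_r(\tilde X_r)\,dI_r,\qquad e_k=\mathsf E\int_t^{t'}w_s|\Gamma_s(\tilde X_s)|^2ds .$$
Then $\sum_ke_k=\|\Gamma\|_{\mathfrak m}^2$. Write $\Xi=\Xi_{t'}$. For $\psi\in C_c^\infty$,
$$\begin{aligned}\tilde{\mathsf E}[(w_{t'}-1)\psi(Y)]&=\int_t^{t'}\pi_s\big((h-\hat h_s)P_{t'-s}\psi\big)\cdot dI_s\\&=\int_t^{t'}\pi_s\big((\nabla P_{t'-s}\psi)^\top\Gamma_s\big)\,dI_s=\tilde{\mathsf E}[\nabla\psi(Y)\cdot\Xi].\end{aligned}\tag{15}$$
The first equality uses $dw_s=w_sg_s\cdot dI_s$. The second is (3), which extends to $C_b^1$ test functions by cutoff and mollification. The third uses $\nabla P_{t'-s}\psi(\tilde X_s)=\tilde{\mathsf E}[\Lambda_s^\top\nabla\psi(Y)\mid\tilde X_{[t,s]}]$.

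The interchange of $\tilde{\mathsf E}$ and the Itô integral holds for elementary integrands. By BDG it extends to every integrand $\theta$ with $\mathsf E(\int|\theta|^2)^{1/2}<\infty$. Both integrands qualify, by the Cauchy–Schwarz inequality and $\mathsf Ew^*<\infty$. By separability, (15) holds almost surely for all $\psi$ at once.

**3) A coupling.** Fix such an observation path. For $\lambda\in[0,1]$, let $w^\lambda=1-\lambda+\lambda w_{t'}$ and $\nu_\lambda(\psi)=\tilde{\mathsf E}[w^\lambda\psi(Y)]$. Thus $\nu_0=\mu_k$ and $\nu_1=\pi_{t'}$. Let
$$v_\lambda(y)=\frac{\tilde{\mathsf E}[\Xi\mid Y=y]}{\tilde{\mathsf E}[w^\lambda\mid Y=y]}.$$
By (15), $\partial_\lambda\nu_\lambda+\nabla\cdot(\nu_\lambda v_\lambda)=0$, and $\nu_\lambda(|v_\lambda|)\le\tilde{\mathsf E}|\Xi|<\infty$.

The superposition principle [18, Thm. 3.4] states that a weakly continuous probability solution of the continuity equation with integrable velocity is the flow of marginals of a random integral curve. So there is a random absolutely continuous curve with $x_\lambda\sim\nu_\lambda$ and $\dot x_\lambda=v_\lambda(x_\lambda)$.

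Let $e=\int_0^1|v_\lambda-u|(x_\lambda)\,d\lambda$. Then $|x_\lambda-x_0|\le e+\|u\|_\infty$, and hence
$$|x_1-x_0-u(x_0)|\le2e+\mathrm{Lip}(u)\|u\|_\infty\le2e+C|\delta I_k|^2.$$

Let $\chi(r)=r^2$ for $r\le1/\Delta$, and $\chi(r)=2r/\Delta-1/\Delta^2$ otherwise. This function is convex and increasing, and it satisfies
$$\chi(r)\le\min(r^2,2r/\Delta),\qquad\chi(2r)\le4\chi(r),\qquad r^2\le\chi(r)+\Delta^2r^4.$$
Couple $x_0+u(x_0)$ with $x_1$. Apply Jensen's inequality first in $\lambda$, and then to the conditional expectation that defines $v_\lambda$. The result is
$$\begin{aligned}W_2^2\big((\mathrm{id}+u)_\#\mu_k,\pi_{t'}\big)\le{}&8\int_0^1\tilde{\mathsf E}\Big[w^\lambda\chi\big(|\Xi/w^\lambda-u(Y)|\big)\Big]d\lambda\\&+C|\delta I_k|^4+C\Delta^2\big(1+(\mu_k+\pi_{t'})(|x|^4)\big).\end{aligned}\tag{16}$$
The second line has mean $O(\Delta^2)$, so its sum over $k$ tends to zero.

**4) The estimate on $\mathcal B$.** Let $\tau$ be the first time at which $|\log w_s|=\Delta^{1/4}$, capped at $t'$. Then $\mathsf E|\Xi_\tau|^2\le Ce_k$. By BDG,
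$$\mathsf E|\Xi-\Xi_\tau|\le C\,\mathsf E\Big[1_{\mathcal B}\Big(w^*\int_t^{t'}w_s|\Gamma_s(\tilde X_s)|^2ds\Big)^{1/2}\Big]\le C\big(\mathsf E[w^*1_{\mathcal B}]\,e_k\big)^{1/2}.$$
With (14), this gives $\mathsf E[1_{\mathcal B}|\Xi-w^\lambda u(Y)|]\le C\Delta^5$. Since $\chi(r)\le2r/\Delta$, the event $\mathcal B$ contributes $O(\Delta^4)$ to the mean of (16).

**5) The estimate off $\mathcal B$.** Here $\tau=t'$, $w^\lambda\ge\frac12$ and $|w^\lambda-1|\le2\Delta^{1/4}$. Use $\chi(r)\le r^2$. The contribution to the mean of (16) is at most $O(\Delta^{3/2})$ plus a numerical multiple of
$$\mathsf E\big|\Xi_\tau-\Gamma_t'(Y)(I_\tau-I_t)\big|^2=\mathsf E\int_t^\tau\big|w_s\Lambda_s\Gamma_s(\tilde X_s)-\Gamma_t'(Y)\big|^2ds.$$
The isometry applies because $Y$ is known at time $t$ in the enlarged filtration.

Before $\tau$, we have $w_s\le2$ and $w_s\Lambda_s=\mathrm{Id}+O(\Delta^{1/4})$. Also $\mathsf E|\tilde X_s-Y|^2\le C\Delta$. So the last display is at most
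$$16\,\mathsf E\int_t^{t'}\pi_s\big(|\Gamma_s-\Gamma_s'|^2\big)\,ds+O(\Delta^{3/2}).$$
On the boundedly many steps that contain a jump time of $\Gamma'$, the error term is $O(\Delta)$ instead. Summing over $k$ proves the lemma. ∎

**Lemma 5.** *For each $\varepsilon>0$ there is $C_\varepsilon$ such that, for all small $\Delta$, all $x$ and all probability measures $Q$,*
$$\mathsf D\big(Q\|P_\Delta(x,\cdot)\big)\le(1+\varepsilon)\,\mathsf D\big(Q\|\mathcal N(x,\Delta\,\mathrm{Id})\big)+C_\varepsilon\Delta(1+|x|^2).$$
*The same holds with the two reference measures exchanged.*

*Proof.* Let $\varrho$ be the density of $P_\Delta(x,\cdot)$ with respect to $\mathcal N=\mathcal N(x,\Delta\,\mathrm{Id})$. It is a conditional expectation of the Girsanov density. For $a\notin(0,1)$ and small $\Delta$, the Jensen and Cauchy–Schwarz inequalities give
$$\int\varrho^a\,d\mathcal N\le\Big(\mathsf E\exp\Big[(2a^2-a)\int_0^\Delta|b(x+B_s)|^2ds\Big]\Big)^{1/2}\le e^{C_a\Delta(1+|x|^2)}.$$
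Apply the Donsker–Varadhan inequality to $-\varepsilon^{-1}\log\varrho$ with reference $\mathcal N$, and to $\varepsilon^{-1}\log\varrho$ with reference $P_\Delta(x,\cdot)$. ∎

**Proof of the upper bounds.** Put $\vartheta=C_0\|\Gamma-\Gamma'\|_{\mathfrak m}$. For small $\Delta$ the map $\mathrm{id}+u_k$ is 2-Lipschitz, so pushing forward by it preserves the relation $\approx$.

**1) Transport cost.** Composing optimal couplings gives a causal exact chain, and $2V_n^{\rm tr}=d_n(\pi_{t_k},\pi_{t_{k+1}})^2$. Moreover,
$$d_n\big(\pi_{t_k},(\mathrm{id}+u_k)_\#\pi_{t_k}\big)^2\le\Delta\sum_k\mathsf E\,\pi_{t_k}(|\Gamma'_{t_k}|^2)\to\|\Gamma'\|_{\mathfrak m}^2.$$
By (13) and Lemma 4, $\limsup(2V_n^{\rm tr})^{1/2}\le\|\Gamma'\|_{\mathfrak m}+\vartheta$. Let $\Gamma'\to\Gamma$ and minimize over $\Gamma$.

**2) The chain for the entropy costs.** Make the following choices:

| Problem | $F$ | $S_k^2$ | $\mathcal H_k$ |
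|---|---|---|---|
| conditional | $\frac12\lvert\cdot\rvert^2$ | $\mathrm{Id}$ | $\sigma(\bar X_0,\dots,\bar X_k)\vee\mathcal Z_T$ |
| unconditional | $\Phi$ | $(\mathrm{Id}-\Gamma'_{t_k}\Gamma'^\top_{t_k})_++\varepsilon\,\mathrm{Id}$ | $\sigma(\bar X_0,\dots,\bar X_k)\vee\mathcal Z_{t_k}$ |

Draw $\bar X_0$ independently from the prior. Given $\bar X_k$, proceed as follows, with fresh randomness at each draw:

- Set $y_k=\bar X_k+\Gamma'_{t_k}(\bar X_k)\,\delta I_k+\sqrt\Delta\,S_k(\bar X_k)\zeta_k$, with $\zeta_k$ standard Gaussian.
- Draw $z_k$ given $y_k$ from a measurably chosen optimal coupling of $\mathrm{Law}(y_k\mid\mathcal Z_T)$ and $\tilde\pi_k$.
- Draw $\bar X_{k+1}$ from $\kappa_k(z_k)$.

By induction the chain is exact, and step $k$ uses only the observations up to $t_{k+1}$. So the chain is causal. Jointly with these observations, $(z_k,\bar X_{k+1})$ has the law of $(X_{s_k},X_{t_{k+1}})$.

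Let $y_k'=\bar X_k+\sqrt\Delta\,S_k(\bar X_k)\zeta_k$. Then $\mathsf E|y_k-y_k'-u_k(y_k')|^2=O(\Delta^2)$. By Lemma 3 and (13),
$$\mathrm{Law}(y_k\mid\mathcal Z_T)\approx(\mathrm{id}+u_k)_\#\pi_{t_k}^S\approx(\mathrm{id}+u_k)_\#\mu_k .$$
Lemma 4 and (13) now give
$$\limsup_{n\to\infty}\sum_k\mathsf E|z_k-y_k|^2\le\vartheta^2. \tag{17}$$

**3) The entropy of the chain.** By the chain rule, convexity and Lemma 5, the cost is at most
$$(1+\varepsilon)\,\Delta\sum_k\mathsf E\,\mathsf D\big(\mathrm{Law}(\bar X_{k+1}\mid\mathcal H_k)\,\big\|\,\mathcal N(\bar X_k,\Delta\,\mathrm{Id})\big)+o(1).$$
Regard the reference measure as a Gaussian step of variance $(1-\varepsilon)\Delta$ followed by one of variance $\varepsilon\Delta$. Compare these two steps with $(y_k,\bar X_{k+1})$. By data processing, the chain rule and convexity, the $k$-th term is at most
$$\mathsf E\,\mathsf D\big(\mathrm{Law}(y_k\mid\mathcal H_k)\,\big\|\,\mathcal N(\bar X_k,(1-\varepsilon)\Delta\,\mathrm{Id})\big)+\mathsf E\,\mathsf D\big(\kappa_k(z_k)\,\big\|\,\mathcal N(y_k,\varepsilon\Delta\,\mathrm{Id})\big). \tag{18}$$

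The first term compares two Gaussians. Write $\Gamma'$ for $\Gamma'_{t_k}(\bar X_k)$. In the conditional problem, $y_k$ has mean $\bar X_k+\Gamma'\delta I_k$ and covariance $\Delta\,\mathrm{Id}$. In the unconditional problem, $\delta I_k$ is independent of $\mathcal H_k$, so $y_k$ has mean $\bar X_k$. Its covariance then has the eigenvalues $\Delta(\max(1,s_j^2)+\varepsilon)$, where $s_j^2$ are the eigenvalues of $\Gamma'\Gamma'^\top$. In both cases the first term is at most
$$\mathsf E\big[F(\Gamma')+\varepsilon(2d+|\Gamma'|^2)\big].$$

The second term of (18) equals
$$\mathsf E\,\mathsf D\big(\kappa_k(z_k)\,\|\,\mathcal N(z_k,\varepsilon\Delta\,\mathrm{Id})\big)+\frac{\mathsf E\big[|\bar X_{k+1}-y_k|^2-|\bar X_{k+1}-z_k|^2\big]}{2\varepsilon\Delta}.$$
The entropy here is $O(\Delta)$ by (12). Also $\sum_k\mathsf E|\bar X_{k+1}-z_k|^2\le C_1\varepsilon$, with $C_1$ independent of $\Gamma'$. By (17) and the Cauchy–Schwarz inequality, the upper limit of the cost is at most
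$$(1+\varepsilon)\Big[\int F(\Gamma')\,d\mathfrak m+\varepsilon\big(2dT+\|\Gamma'\|_{\mathfrak m}^2\big)+\frac{\vartheta^2}{2\varepsilon}+\vartheta\sqrt{C_1/\varepsilon}\Big].$$
Since $|\nabla F(M)|\le|M|$, the integral is continuous in $L^2(\mathfrak m)$. Let $\Gamma'\to\Gamma$, then let $\varepsilon\to0$, and finally minimize over $\Gamma$. Together with Appendix A, this proves Thm. 1. ∎

## Appendix C: Proof of Cor. 1

Use the notation of Appendix A. In both cases $c^{\rm tr}$ is bounded, so Lemma 1 and (3) give
$$\sum_k\mathsf E[\delta\bar X_k\cdot G_k\delta I_k]\to\int\langle\Gamma^\circ,\nabla f\rangle\,d\mathfrak m,\qquad\sum_k\mathsf E|G_k\delta I_k|^2\to\|\nabla f\|_{\mathfrak m}^2.$$
Part (i) follows by expanding the square and using $2J_0=\|\Gamma^\circ\|_{\mathfrak m}^2$.

For part (ii), with $v=G_k\delta I_k$,
$$\Delta\,\mathsf D\big(Q_k\|\mathcal N(v,\Delta\,\mathrm{Id})\big)=\Delta\,\mathsf D(Q_k\|\gamma_\Delta)-\int v\cdot y\,Q_k(dy)+\tfrac12|v|^2.$$
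By the chain rule and Lemma 5, $\limsup\Delta\sum_k\mathsf E\,\mathsf D(Q_k\|\gamma_\Delta)\le J_0$. Take expectations and sum over $k$. ∎

## Appendix D: Proofs of Thm. 2 and Cor. 2

The following result is quoted from [17, Thm. 1.3].

**Lemma 6.** *Let $I$ be a Wiener process for a filtration $\mathcal G$ with $\mathcal G_T$ countably generated. Let $b,a,\mathsf K$ be $\mathcal G$-progressive fields with $a\succeq\mathsf K\mathsf K^\top$. Let $\mu$ be a continuous adapted probability-valued process such that $\mathsf E\int_0^T\mu_t(|b|^p+|a|^p)\,dt<\infty$ for some $p>1$, and*
$$d\mu_t(\psi)=\mu_t\big(b\cdot\nabla\psi+\tfrac12\langle a,\nabla^2\psi\rangle\big)\,dt+\mu_t(\nabla\psi^\top\mathsf K)\,dI_t\qquad\forall\psi\in C_c^\infty.$$
*Then an extension with filtration $\mathcal F$ carries a Wiener process $\bar B$ independent of $\mathcal G_T$ and a continuous adapted solution of*
$$d\bar X=b\,dt+\mathsf K\,dI+(a-\mathsf K\mathsf K^\top)^{1/2}d\bar B .$$
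*Both $I$ and $\bar B$ are $\mathcal F$-Wiener processes, and $\mathrm{Law}(\bar X_t\mid\mathcal G_T)=\mu_t$. Moreover, $\bar X_{[0,t]}$ is conditionally independent of $(\bar B,\mathcal G_T)$ given $(\bar B_{[0,t]},\mathcal G_t)$.*

In [17] the state and $I$ have the same dimension. The general case follows by adding frozen state coordinates or unused independent Wiener components.

**Proof of Thm. 2.**

(d)⇒(a): A faithful filter has $c^{\rm unc}=0$ on every grid.

(a)⇒(c): Step 4 of Appendix A and Lemma 2, with $c=0$, give a gain with $\int\Phi(\Gamma)\,d\mathfrak m=0$.

(c)⇒(b): Use $\langle M,\Gamma\rangle\le\|M\|_*\|\Gamma\|_{\rm op}$ in (3).

(b)⇒(c): Integrating (5) and using $\|M\|_*\le\Phi^*(M)$ gives (9) with $c=0$. Apply Lemma 2.

(c)⇒(d): Let $\mathcal G$ be the uncompleted filtration of $(Z,I,\pi)$. Choose a $\mathcal G$-predictable version of $\Gamma$ with $\|\Gamma\|_{\rm op}\le1$ everywhere. By (3), equation (2) becomes
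$$d\pi_t(\psi)=\pi_t(\mathcal L\psi)\,dt+\pi_t(\nabla\psi^\top\mathsf K_t)\,dI_t.$$
Also $\sigma\sigma^\top-\mathsf K\mathsf K^\top=\sigma(\mathrm{Id}-\Gamma\Gamma^\top)\sigma^\top\succeq0$. Lemma 6 with $a=\sigma\sigma^\top$ gives an exact solution of (6). It is causal, by the conditional independence in Lemma 6 and the independence of $\bar B$ and $Z$.

The martingale part of (6) has quadratic variation $\int\sigma\sigma^\top(\bar X_t)\,dt$. So $\bar X$ solves the martingale problem for $\mathcal L$ in the filtration $\mathcal F$, with initial law $\pi_0$. This problem is well posed for Lipschitz coefficients. Hence $\bar X$ has the law of $X$. ∎

**Proof of Cor. 2.** By well-posedness, $\bar X$ is $\mathcal F$-Markov with semigroup $P$. So $P_{t'-t}\,g(\bar X_t)$ is an $\mathcal F$-martingale.

The process $\pi_t(P_{t'-t}\,g)=\mathsf E[g(X_{t'})\mid\mathcal Z_t]$ is a bounded $\mathcal Z$-martingale. It is therefore a stochastic integral with respect to $I$ [20], and hence an $\mathcal F$-martingale.

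The difference of these two martingales has a nondecreasing second moment. By exactness, that second moment is $\mathsf E\,\mathrm{Var}(P_{t'-t}\,g(X_t)\mid\mathcal Z_t)$. ∎

## Appendix E: Proofs of Prop. 1 and Prop. 2

**Proof of Prop. 1.** By a cutoff argument, (3) holds for linear $f$. Thus every gain satisfies
$$\sigma\,\pi_t(\Gamma_t)=\mathsf K_t\quad\text{for almost every }(t,\omega). \tag{19}$$

(i) If a faithful filter exists, Thm. 2 gives a gain with $\|\Gamma\|_{\rm op}\le1$. Then (19) gives $\mathsf K_t\mathsf K_t^\top\preceq\sigma\sigma^\top$ for almost every $t$, and by continuity for all $t$.

Conversely, suppose this inequality holds, and start (6) from an independent sample of the prior. The process $\bar X_t-m_t$ is centered Gaussian and independent of $Z$. Its covariance solves the linear equation
$$\dot{\bar\Sigma}=A\bar\Sigma+\bar\Sigma A^\top+\sigma\sigma^\top-\mathsf K_t\mathsf K_t^\top.$$
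By the Riccati equation, $\Sigma_t$ solves the same equation, so $\bar X$ is exact. It has the drift and the quadratic variation of $X$, so it is faithful.

(ii) By Gaussian integration by parts, the constant field $\mathsf K_t$ is a gain. By (19) and Jensen's inequality it is optimal, which gives the formula for $J$. Exactness of (7) follows as in (i), because
$$(\mathrm{Id}-\mathsf K\mathsf K^\top)_+-(\mathsf K\mathsf K^\top-\mathrm{Id})_+=\mathrm{Id}-\mathsf K\mathsf K^\top.$$

Given the past of $(\bar X,Z)$ at time $t_k$, the increment $\delta\bar X_k$ is Gaussian. Its mean is $O(\Delta)(|\bar X_k|+|m_{t_k}|)$. Its covariance is
$$\Delta\big(\mathsf K\mathsf K^\top+(\mathrm{Id}-\mathsf K\mathsf K^\top)_+\big)_{t_k}+o(\Delta),$$
uniformly in $k$. The chain rule, convexity and Lemma 5 give $\limsup c^{\rm unc}\le J$. Thm. 1 gives the reverse inequality. ∎

**Proof of Prop. 2.** Let $\kappa=\alpha+\beta$.

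**1) For $t>0$, the posterior is $\kappa$-strongly log-concave.** Combine Girsanov's theorem, Itô's formula and the Kallianpur–Striebel formula. When the prior has a density, the posterior law of the path $(x_s)_{s\le t}$ is proportional to
$$\exp\Big(-U(x_t)-\psi(x_0)-\int_0^t\big(\mathcal V(x_s)+\tfrac12|Hx_s|^2\big)\,ds+\int_0^tHx_s\cdot dZ_s\Big)$$
times Wiener measure with a Lebesgue-distributed starting point. For a point prior, the starting point is fixed and $\psi$ is absent.

Absorb the factor $\exp\big(-\frac\beta2|x_0|^2-\frac{\beta^2}2\int_0^t|x_s|^2ds\big)$ into this reference measure. The result is a Gaussian measure. By Mehler's formula, $x_t$ has covariance $\beta^{-1}\mathrm{Id}$ in the first case and $\beta^{-1}\tanh(\beta t)\,\mathrm{Id}$ in the second.

For almost every $Z$, the stochastic integral is an almost sure limit of linear functionals of the path. Absorbing it as well changes only the mean of the Gaussian measure. What remains is $\exp(-U(x_t)-\mathcal E(x))$, where $\mathcal E$ is a convex functional of the path by hypothesis.

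Under the Gaussian measure, the path is an affine function of $x_t$ plus an independent Gaussian process. Prékopa's theorem [19], applied to finite-dimensional approximations, shows that the conditional expectation of $e^{-\mathcal E}$ given $x_t$ is log-concave. So the density of $\pi_t$ is $e^{-U(x)-\beta|x|^2/2}$ times a log-concave function.

**2) Strong log-concavity implies (5).** First let $\mu$ be $\kappa$-strongly log-concave, with a smooth potential whose Hessian is bounded. Let $Q_s$ be its Langevin semigroup. By synchronous coupling, the map $Q_sh$ is Lipschitz with constant $e^{-\kappa s}\|H\|_{\rm op}$. The semigroup formula for covariances gives
$$\mu\big(f\cdot(h-\mu(h))\big)=\int_0^\infty\mu\big(\langle\nabla f,\nabla Q_sh\rangle\big)\,ds\le\frac{\|H\|_{\rm op}}{\kappa}\,\mu\big(\|\nabla f\|_*\big).$$
Apply this to $\pi_t*\gamma_\varepsilon$, whose potential has its Hessian between $\kappa/(1+\kappa\varepsilon)$ and $1/\varepsilon$, and let $\varepsilon\to0$. Since $\kappa\ge\|H\|_{\rm op}$, inequality (5) holds, and Thm. 2 applies. ∎
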